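# One Sampling Set for Many Clusterings: A Threshold at L = 3 for the Network Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso learns a clustered graph signal from its values on a sampling set. It is accurate under the network compatibility condition (NCC), which asks that $L$ times the weight of each cluster boundary edge can be routed to the sampled nodes. Sampling sets designed for the NCC depend on the unknown boundaries. We ask how many different boundary edges one fixed sampling set can serve, and show that the answer changes at $L=3$. For $L\ge3$, in any graph with weights at least one, the union of all boundaries resolved by $M$ samples of capacity $K$ has weight at most $(KM)^{1+o(1)}$. For every $L<3$, there are unweighted graphs of bounded degree in which this union has $M^{1+\theta}$ edges, with $\theta>0$ and $K=1$. For no fixed $L$ is the overhead polylogarithmic. Hence, on bounded-degree graphs with $L\ge3$, sampling both ends of every possible boundary edge is optimal up to a subpolynomial factor. The same threshold holds for perturbation-resilient minimum cuts, where the cubic bound of the cut covering lemma drops to an almost linear one.

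## I. Introduction

We consider semi-supervised learning on a data graph whose nodes are data points and whose weighted edges express similarity. Labels are modelled as a graph signal that is constant on clusters. The network Lasso [2] estimates this signal from a few sampled labels by penalizing total variation.

Mara and Jung [1] analyse this method through the network compatibility condition. The NCC involves a sampling set, a partition into clusters and two parameters. The parameter $K$ is the flow that one sampled node may absorb. The parameter $L$ is the factor by which the flow on a boundary edge exceeds its weight. They conclude that one should sample near the cluster boundaries.

When the samples are chosen, however, the boundaries are usually unknown. One would therefore like a sampling set that satisfies the NCC for many partitions at once. In any one partition only a few edges are boundary edges, so the same samples might serve a far larger set of *possible* boundary edges.

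For $L=1$ they can. Sample the $4(n-1)$ nodes on the frame of an $n\times n$ grid. Every straight boundary between two adjacent rows or columns then satisfies the NCC with $K=L=1$, and these boundaries cover all $2n(n-1)$ edges. But the error bound of [1] requires $L>1$.

In this paper we determine for which $L$ such a polynomial saving is possible. It is possible on suitable graphs for every $L<3$, and on no graphs for $L\ge3$.

Earlier recovery conditions for the network Lasso [1], [3], [4] treat one partition at a time. Graph label selection [5], [6] chooses samples without knowing the partition, but aims to bound the number of misclassified nodes. The $S^2$ algorithm [7] locates boundaries by adaptive queries.

The closest results come from vertex sparsification. In a unit-capacity graph whose terminals have total degree $C$, the cut covering lemma of Kratsch and Wahlström [8] gives $O(C^3)$ edges containing a minimum cut for every bipartition of the terminals (see [9] for a recent account). Grids require $\Omega(C^2)$ edges [10]. The parameter $L$ corresponds to perturbation resilience in the sense of Bilu and Linial [11]. Exploiting it by recursive splitting, as in Chuzhoy's well-linked decomposition [12], leads to an exponent $1+O(1/L)$, which exceeds $1$ for every fixed $L$. We obtain the exponent $1$ and the exact range of $L$ in which it holds. Cuts with a margin at each single node are studied in [13], with bounds that depend on the number of nodes.

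**Outline.** Section II recalls the NCC and restates it in terms of cuts. Section III states the results and their consequences for sampling. Section IV proves the upper bound, and Section V gives the constructions.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ be a finite undirected data graph. We write $W(\mathcal S)$ for the total weight of an edge set $\mathcal S$, and $\partial A$ for the set of edges with exactly one end in $A\subseteq\mathcal V$. For a partition $\mathcal F$ of $\mathcal V$ into clusters, $\partial\mathcal F$ is the set of edges between different clusters.

Given labels $y_i$ on a sampling set $\mathcal M$ of size $M$, the network Lasso of [1] solves

$$\min_{x}\ \sum_{i\in\mathcal M}|x[i]-y_i|+\lambda\sum_{\{i,j\}\in\mathcal E}W_{i,j}\,|x[i]-x[j]|.$$

**Definition 1** (NCC [1]). The set $\mathcal M$ *resolves* $\mathcal F$ with parameters $K,L$ if, for every orientation of $\partial\mathcal F$, there is a flow that

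- carries $LW_e$ on each $e\in\partial\mathcal F$ in the given direction,
- carries at most $W_e$, in either direction, on every other edge,
- has net outflow in $[-K,K]$ at sampled nodes and net outflow $0$ elsewhere.

The capacity constraints apply only off the boundary, as they must when $L>1$. For $L>1$ and $\lambda=1/K$, the NCC bounds the total variation of the estimation error by a multiple of the total label noise [1].

Scaling $\mathbf W$ and $K$ together does not affect the NCC. We therefore assume throughout that **all edge weights are at least $1$**.

### A. Stable Sets

It is convenient to allow a different capacity at each node.

**Definition 2.** A *network* is a data graph with node capacities $\kappa:\mathcal V\to[0,\infty)$. Its *budget* is $\kappa(\mathcal V)$, and the *perimeter* of $A\subseteq\mathcal V$ is

$$\operatorname{per}(A)=W(\partial A)+\kappa(A).$$

A set $X\subseteq\mathcal V$ is *stable* with parameter $L$ if

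$$(L+1)\,W(\partial A\cap\partial X)\le\operatorname{per}(A)\qquad\text{for all }A\subseteq\mathcal V.\tag{1}$$

A *certificate* for $X$ is a flow that carries $LW_e$ out of $X$ on each $e\in\partial X$, carries at most $W_e$ on every other edge, and has net outflow in $[-\kappa(v),\kappa(v)]$ at each node $v$.

A sampling set defines the network with $\kappa=K$ on $\mathcal M$ and $\kappa=0$ elsewhere. Its budget is $KM$. A stable set remains stable when $L$ decreases.

**Lemma 3.**

(a) If $\mathcal M$ resolves $\mathcal F$, then every cluster of $\mathcal F$ is stable. If $X$ is stable, then $\mathcal M$ resolves $\{X,\mathcal V\setminus X\}$.

(b) In any network, a set with a certificate is stable.

*Proof.* (a) Join each node $v$ to a new ground node by an edge of capacity $\kappa(v)$. By Hoffman's circulation theorem [14], the flow for a given orientation exists if and only if, for every $A\subseteq\mathcal V$, the prescribed net flow out of $A$ is at most $W(\partial A\setminus\partial\mathcal F)+\kappa(A)$ in absolute value. The worst orientation points all of $\partial A\cap\partial\mathcal F$ outwards. So the NCC is equivalent to

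$$(L+1)\,W(\partial A\cap\partial\mathcal F)\le\operatorname{per}(A)\qquad\text{for all }A.$$

Both claims follow, since the boundary of each cluster is contained in $\partial\mathcal F$.

(b) If $A\subseteq X$ or $A\subseteq\mathcal V\setminus X$, summing the net outflows over $A$ gives

$$L\,W(\partial A\cap\partial X)\le W(\partial A\setminus\partial X)+\kappa(A),\tag{2}$$

which is equivalent to (1). For general $A$, add (2) for $A\cap X$ and for $A\setminus X$. The right sides add up to the right side for $A$, and each edge of $\partial A\cap\partial X$ is counted on the left. ∎

## III. The Reach of a Sampling Set

**Definition 4.** The *reach* $\mathcal R$ of a network is the union of $\partial X$ over all stable sets $X$.

By Lemma 3, the reach of a sampling set is the union of the boundaries of all partitions that it resolves.

Taking $A=X$ in (1) gives

$$W(\partial X)\le\kappa(X)/L.\tag{3}$$

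Summing over clusters shows that one resolved partition has boundary weight at most $KM/(2L)$. Our main result says when the union of all resolved boundaries can be polynomially larger.

**Theorem 5.**

(a) Let $L\ge3$. For every network with budget $k$ and every integer $D\ge2$,

$$W(\mathcal R)\le c_D\,k^{D/(D-1)},\qquad c_D=2+2^{(300D)^{4D^2}}.$$

In particular, $W(\mathcal R)\le k^{1+O((\log\log k)^{-1/3})}$ as $k\to\infty$.

(b) Let $L<3$. There are $\theta>0$ and $\Delta$ such that, for arbitrarily large $M$, some unweighted graph of maximum degree at most $\Delta$ has a sampling set of size $M$ whose reach for $K=1$ contains at least $M^{1+\theta}$ edges.

The bound in (a) does not depend on the size of the graph or on the number of clusters. It cannot be improved to $k$ times a power of $\log k$, however large $L$ is.

**Theorem 6.** For every $L$ there are $c>0$ and $\Delta$ such that, for arbitrarily large $M$, some unweighted graph of maximum degree at most $\Delta$ has a sampling set of size $M$ whose reach for $K=1$ contains at least $M\exp(c\sqrt{\log M})$ edges.

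Now suppose that the true partition is known only to belong to a family of candidates. The simplest way to follow the advice of [1] is to sample at every candidate boundary. For $L\ge3$ and bounded degree, this is almost optimal for every graph and every family.

**Corollary 7.** Consider a family of partitions of an unweighted graph of maximum degree $\Delta$. Let $u$ be the number of edges lying in the boundary of at least one of them.

- The at most $2u$ endpoints of these edges resolve every candidate, for any $L$ and $K=L\Delta$.
- A sampling set that resolves every candidate with $L\ge3$ and any $K$ has size $M\ge u^{1-o(1)}/(3\Delta)$.

*Proof.* For the first claim, use zero flow off the boundary. For the second, lower $L$ to $3$. A flow as in Definition 1 then has net outflow at most $3\Delta$ in absolute value at every node, so we may take $K=3\Delta$. Theorem 5(a) gives $3\Delta M\ge(u/c_D)^{1-1/D}$ for all $D\ge2$. ∎

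By Theorem 5(b), the second claim fails for every $L<3$.

The threshold can also be stated for minimum cuts. Given terminals $\mathcal T\subseteq\mathcal V$, call $\partial X$ *$L$-resilient* if it is a minimum cut between $\mathcal T\cap X$ and $\mathcal T\setminus X$ whenever each edge weight is multiplied by an arbitrary factor in $[1,L]$.

**Corollary 8.** If the terminals have total weighted degree $C$, then the union of all $3$-resilient cuts has weight at most $C^{1+o(1)}$. For $1\le L<3$, the union of all $L$-resilient cuts can have $C^{1+\theta}$ edges, with $\theta=\theta(L)>0$.

*Proof.* Let $\partial X$ be $3$-resilient. Triple the weights on $\partial X$ and compare $X$ with $X\triangle A$. This gives $W(\partial A\setminus\partial X)-3W(\partial A\cap\partial X)\ge0$ whenever $A\cap\mathcal T=\emptyset$. Adding a terminal to $A$ changes the left side by at most three times its weighted degree. Take this amount as the capacity of the terminal. Then $X$ is stable in a network of budget $3C$, and Theorem 5(a) applies.

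For the second claim, attach a pendant terminal by a unit edge to each sampled node in Theorem 5(b). Put it on the same side of a stable set as its neighbour. Then (2) says that the resulting cut is $L$-resilient. ∎

## IV. The Upper Bound

Throughout this section $L\ge3$. A *difference* is a set $X\setminus Y$ with $X$ and $Y$ stable. By (1), two stable boundaries together make up at most a fraction $2/(L+1)$ of any perimeter. This fraction is at most one half exactly when $L\ge3$, which yields the following lemma.

**Lemma 9.** Every union $Z$ of differences satisfies $W(\partial Z)\le\kappa(Z)$.

*Proof.* We add the differences one at a time, starting from $\emptyset$. Suppose the claim holds for $Z$, and let $B=(X\setminus Y)\setminus Z$. Let $a$ be the weight of the edges of $\partial B$ whose other end lies in $X\setminus Y$. These ends lie in $Z$. Let $a'$ be the weight of the remaining edges of $\partial B$. These edges lie in $\partial X\cup\partial Y$, so (1) gives

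$$a'\le\tfrac12\operatorname{per}(B)=\tfrac12\big(a+a'+\kappa(B)\big).$$

Hence $a'-a\le\kappa(B)$, and

$$W(\partial(Z\cup B))\le W(\partial Z)+a'-a\le\kappa(Z)+\kappa(B).\qquad∎$$

The next two lemmas concern a network with budget $b>0$ and a probability measure $\mu$ on its nodes such that

$$\operatorname{per}(A)\ge b\,\mu(A)^{1-1/D}\qquad\text{for all node sets }A.\tag{4}$$

We will obtain (4) by passing to an extremal subnetwork. Put $\delta=(300D)^{-D}$, and call a difference *small* if its measure is at most $\delta$.

The first lemma uses a greedy selection with bounded overlap, in the spirit of the Córdoba–Fefferman covering lemma [15].

**Lemma 10.** The union $Z$ of all small differences has $\mu(Z)\le1/2$.

*Proof.* Let $x_j=2^{-j}\delta$. We build unions of small differences $\emptyset=Z_0\subseteq Z_1\subseteq\cdots$ such that $\mu(A\setminus Z_j)\le x_j$ for every small difference $A$.

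Starting from $Z_j$, add small differences one at a time, as long as one of them increases the measure by more than $x_j/2$. Let $A_1,\dots,A_m$ be the sets added and $Z_{j+1}$ the result. Then $Z_{j+1}$ has the required property, and $y:=\mu(Z_{j+1}\setminus Z_j)\ge mx_j/2$.

For $v\notin Z_j$ let $I(v)=\{i:v\in A_i\}$. We have

$$\sum_{v\notin Z_j}\mu(v)\,|I(v)|=\sum_i\mu(A_i\setminus Z_j)\le mx_j\le2y.$$

So the nodes with $|I(v)|\ge4$ have measure at most $y/2$, and those with $1\le|I(v)|\le3$ have measure at least $y/2$. Divide the latter into groups $P$ according to the value of $I(v)$. Each group has measure at most $x_j$, so (4) gives

$$\sum_P\operatorname{per}(P)\ge b\,x_j^{-1/D}\,y/2.\tag{5}$$

We now bound this sum from above. Node capacities contribute at most $b$. Edges to $Z_j$ contribute at most $b$, by Lemma 9. Every other contributing edge is counted at most twice. It joins nodes $v,w\notin Z_j$ with $I(v)\ne I(w)$, which we name so that $|I(v)|\le|I(w)|$. Then $|I(v)|\le3$, and some index $i$ lies in $I(w)\setminus I(v)$.

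Let $Z'$ be the union of a random subfamily of $A_1,\dots,A_m$, each chosen independently with probability $1/2$. With probability at least $1/16$, the index $i$ is chosen and no index of $I(v)$ is, so that $\{v,w\}\in\partial Z'$. Lemma 9 gives $W(\partial Z')\le b$ for every outcome. These edges therefore have total weight at most $16b$.

Hence $\sum_P\operatorname{per}(P)\le34b$, and (5) gives $y\le68x_j^{1/D}$. For large $j$, the number $x_j$ is below every positive value of $\mu$, so $\mu(Z\setminus Z_j)=0$. Summing over $j$ yields

$$\mu(Z)\le\frac{68\,\delta^{1/D}}{1-2^{-1/D}}\le136D\,\delta^{1/D}<\frac12.\qquad∎$$

The second lemma uses the increment argument of the weak regularity lemma [16], in its entropy form [17].

**Lemma 11.** The stable sets can be divided into at most $c_D-2$ classes such that $\mu(X\triangle Y)\le\delta$ whenever $X$ and $Y$ belong to the same class.

*Proof.* Let $\mathcal P$ be the partition into cells generated by $j$ stable sets. By (3), its cells have total perimeter at most $(1+j)b$. By (4),

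$$\sum_{P\in\mathcal P}\mu(P)^{1-1/D}\le1+j.\tag{6}$$

Jensen's inequality then bounds the entropy of $\mathcal P$:

$$H(\mathcal P)=D\sum_P\mu(P)\log_2\mu(P)^{-1/D}\le D\log_2(1+j)\le2D\sqrt j.$$

Measure the distance between sets by $\mu(\cdot\triangle\cdot)$, and put $\varepsilon=\delta/4$. Start with the trivial partition. While some stable $X$ has distance more than $\varepsilon$ from every union of cells, refine the partition by $X$.

The binary entropy of $p$ is at least $\min(p,1-p)$. Each refinement therefore raises $H$ by at least

$$\sum_P\min\{\mu(P\cap X),\mu(P\setminus X)\}>\varepsilon.$$

After $j$ steps we have $j\varepsilon\le2D\sqrt j$. So the process stops with $1+j\le5D^2/\varepsilon^2$.

Put $\eta=(\varepsilon^3/(5D^2))^D$. By (6), the cells of measure less than $\eta$ have total measure at most $\eta^{1/D}(1+j)\le\varepsilon$. Every stable set is thus within $2\varepsilon$ of a union of the remaining cells. Assign to each stable set one such union. Two sets with the same union are within $4\varepsilon=\delta$ of each other. There are at most $2^{1/\eta}$ such unions, and

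$$1/\eta=\big(320D^2(300D)^{3D}\big)^D\le(300D)^{4D^2}.\qquad∎$$

**Proof of Theorem 5(a).** Assume $\mathcal R\ne\emptyset$, and define

$$\operatorname{vol}(A)=\sum_{v\in A}\ \sum_{e\in\mathcal R,\ e\ni v}W_e .$$

If $\operatorname{vol}(A)>0$, then $\operatorname{per}(A)\ge1$. This is clear when $\partial A\ne\emptyset$. Otherwise $A$ contains both ends of an edge of some stable boundary $\partial X$, and (2) applied to $A\cap X$ gives $\kappa(A)\ge L$.

Among the sets of positive volume, choose $S$ maximizing $\operatorname{vol}(S)^{1-1/D}/\operatorname{per}(S)$. Put $b=\operatorname{per}(S)\ge1$.

Form a network on $S$ by keeping the edges inside $S$ and adding to each $\kappa(v)$ the weight of the edges from $v$ to $\mathcal V\setminus S$. This network has budget $b$, and subsets of $S$ keep their perimeters. If $X$ is stable in the original network, then $X\cap S$ is stable in the new one, because the left side of (1) can only decrease. By the choice of $S$, the measure $\mu=\operatorname{vol}/\operatorname{vol}(S)$ on $S$ satisfies (4).

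Apply Lemmas 10 and 11 to this network, and pick one representative from each class. If $Y$ represents $X$, then $X\setminus Y$ and $Y\setminus X$ are small. Hence $X$ and $Y$ agree at every node of $S\setminus Z$.

It follows that every edge of $\mathcal R$ with both ends in $S\setminus Z$ lies in the boundary of a representative. By (3), these edges have total weight at most $(c_D-2)b/3$. The edges from $S\setminus Z$ to $Z$ have weight at most $b$ by Lemma 9, and those leaving $S$ have weight at most $b$. Therefore

$$\tfrac12\operatorname{vol}(S)\le\operatorname{vol}(S\setminus Z)\le\tfrac23(c_D-2)b+2b\le c_D\,b.$$

Since $\operatorname{vol}(\mathcal V)=2W(\mathcal R)$ and $\operatorname{per}(\mathcal V)=k$, the choice of $S$ and $b\ge1$ give

$$\frac{(2W(\mathcal R))^{1-1/D}}{k}\le\frac{(2c_Db)^{1-1/D}}{b}\le(2c_D)^{1-1/D}.$$

This is the first claim. For the second, take $D=\lfloor(\log\log k)^{1/3}\rfloor$. Then $c_D\le\exp(\sqrt{\log k})$ for large $k$. ∎

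## V. Sampling Sets with Large Reach

We construct weighted networks and convert them with the following lemma.

**Lemma 12.** For each $L\ge1$ there is $\Delta$ with the following property. Given a network with integer weights and capacities, budget $k$ and reach $\mathcal R$, there is an unweighted graph of maximum degree at most $\Delta$ with a sampling set of size $k$ whose reach for $K=1$ has at least $W(\mathcal R)$ edges.

*Proof.* There are arbitrarily large regular graphs $H$, of degree depending only on $L$, in which every set $U$ of at most half the nodes has at least $(L+1)|U|$ outgoing edges [18].

Replace each node $v$ by a copy $H_v$ of a sufficiently large such graph, and sample $\kappa(v)$ of its nodes. Replace each edge $e=\{v,w\}$ by $W_e$ unit edges between $H_v$ and $H_w$. Choose these external edges so that no two share an endpoint.

Let $X$ be stable and $\tilde X=\bigcup_{v\in X}H_v$. It suffices to show that

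$$g(A)=|\partial A\setminus\partial\tilde X|+|A\cap\mathcal M|-L\,|\partial A\cap\partial\tilde X|$$

is nonnegative for all $A$. If $A$ splits a copy $H_v$, move the smaller part $U$ to the other side. This removes at least $(L+1)|U|$ internal edges from the first term. Each moved node raises $g$ by at most $L$ through its external edge and by at most $1$ through the second term. So $g$ does not increase.

We may therefore assume that $A$ is a union of copies. In that case $g(A)\ge0$ is (2) for the original network. ∎

### A. Polynomial Reach for L < 3

We take many copies of a network and let them draw their flow from shared *hubs*. Whenever a hub has boundary edges, about half of its edges carry $L$ times their weight in one direction. The other half carry their weight in the opposite direction. The hub therefore needs a capacity of only about $(L-1)/2$ times its weighted degree, which is a saving exactly when $L<3$.

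**Proof of Theorem 5(b).** By increasing $L$ we may assume that it is rational and lies in $[1,3)$. Choose integers $d>q\ge2$, first $q$ and then $d$, such that

$$\alpha=L\,\frac{q-1}{d-1},\qquad\beta=\frac{L-1}{2}+\frac1q\qquad\text{satisfy}\qquad\gamma:=\alpha+\beta<1.$$

Write the faces of the $d$-dimensional cube as words in $\{0,1,*\}^d$. A *port* is a word with one star, and a *hub* is a word with $q$ stars. Write $p\prec h$ if the port $p$ is a face of the hub $h$. There are $n=d\,2^{d-1}$ ports. Each port lies in $r=\binom{d-1}{q-1}$ hubs, and each hub contains $s=q\,2^{q-1}$ ports. So there are $nr/s$ hubs.

Call a network *covered* if all its capacities are positive and each edge lies in the boundary of a set with a certificate. Let $\mathcal N$ be a covered network with node set $\mathcal V$, budget $k$ and total edge weight $w$.

*The new network.* The network $\mathcal N'$ has a node $(v,z)$ for each $v\in\mathcal V$ and each port or hub $z$.

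- For each port $p$, the nodes $(v,p)$ carry a copy of the weighted edges of $\mathcal N$.
- For each $v$ and each $p\prec h$, a *link* of weight $\omega_v=\kappa(v)/r$ joins $(v,p)$ to $(v,h)$.
- The capacities are $\kappa'(v,p)=\alpha\kappa(v)$ and $\kappa'(v,h)=\beta s\,\omega_v$.

Its budget and total edge weight are

$$k'=\gamma nk,\qquad w'=n(w+k).\tag{7}$$

*Certificates.* Let $X\subseteq\mathcal V$ have a certificate $f$, with net outflow $\sigma(v)$ at $v$. Fix a coordinate $i\in\{1,\dots,d\}$ and put

$$X'=\{(v,z):z_i=1\}\ \cup\ \{(v,z):z_i=*,\ v\in X\}.$$

We construct a certificate for $X'$. Use $f$ in each copy with $p_i=*$. Every other copy lies entirely inside or outside $X'$, and carries zero flow. On the link between $(v,p)$ and $(v,h)$ there are three cases.

1. If $h_i\ne*$, then $p_i=h_i$ and the link is not in $\partial X'$. It carries zero flow.
2. If $h_i=p_i=*$, the link is not in $\partial X'$. It carries the signed amount $\sigma(v)/r$ towards $(v,p)$. This is at most $\omega_v$ in absolute value.
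3. If $h_i=*$ and $p_i\ne*$, suppose first that $v\in X$. When $p_i=0$, the link is in $\partial X'$ and carries $L\omega_v$ away from $(v,h)$. When $p_i=1$, it is not in $\partial X'$ and carries $\omega_v$ towards $(v,h)$. For $v\notin X$, exchange the roles of $0$ and $1$ and reverse both directions.

All requirements on edges hold. It remains to check the nodes.

- At $(v,p)$ with $p_i=*$, the $r$ links bring in exactly $\sigma(v)$, so the net outflow is zero.
- At $(v,p)$ with $p_i\ne*$, a fraction $(q-1)/(d-1)$ of the $r$ links have $h_i=*$. Each of them carries at most $L\omega_v$. The net outflow is therefore at most $\alpha\kappa(v)$ in absolute value.
- At $(v,h)$ with $h_i\ne*$, there is no flow.
- At $(v,h)$ with $h_i=*$, exactly $s/q$ ports of $h$ have $p_i=*$, and the rest split equally between $p_i=0$ and $p_i=1$. In absolute value the net outflow is at most
$$\frac s2(L-1)\,\omega_v+\frac sq\,\omega_v=\kappa'(v,h).$$

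So $X'$ has a certificate.

*The network $\mathcal N'$ is covered.* For an edge in the copy $p$, let $i$ be the position of the star of $p$, and take a certified $X$ that cuts the original edge. For a link with $p\prec h$, choose $i$ with $h_i=*\ne p_i$. Take $X=\mathcal V$ if $p_i=0$ and $X=\emptyset$ if $p_i=1$. Both sets are certified by the zero flow.

*Iteration.* Fix a positive integer $a$ such that $a/r$, $a\alpha$ and $a\beta s/r$ are integers. Start from one edge of weight $1$ with capacity $3$ at both ends, which is a covered network. Apply the construction $j$ times, multiplying all weights and capacities by $a$ after each step.

The result is covered and integral, and by Lemma 3(b) its reach contains every edge. By (7), its budget is $k_j=6(an\gamma)^j$ and its reach has weight at least $(an)^j$. Also $an\gamma\ge n/q>1$. For any

$$0<\theta<\frac{\log(1/\gamma)}{\log(an\gamma)},$$

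the reach thus has weight at least $k_j^{1+\theta}$ for large $j$. Lemma 12 completes the proof. ∎

### B. Superpolylogarithmic Overhead for Every L

This construction uses exponentially many nearly orthogonal directions, a device familiar from the induced-matching graphs of [19].

**Proof of Theorem 6.** We may assume $L\ge3$. For large $d$ put $t=\lfloor e^{d/(4L^2)}\rfloor$. By Hoeffding's inequality, two random vectors from $\{\pm d^{-1/2}\}^d$ have inner product exceeding $1/L$ in absolute value with probability at most $2e^{-d/(2L^2)}$. A union bound gives unit vectors $u_1,\dots,u_t$ with $|\langle u_i,u_j\rangle|\le1/L$ for $i\ne j$.

The hyperplanes $u_i^\perp$ cut the unit ball of $\mathbb R^d$ into at most $(t+1)^d$ cells. Take the cells as nodes, and join two cells if they share a facet. Each node has degree at most $t$. So $T=(t+1)^{d+1}$ bounds both the number of nodes and the sum of the degrees.

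Normalize $(d-1)$-dimensional area so that a central section of the ball has area $1$. The sphere then has area at most $2d$. Let $a_e$ be the area of the facet $e$, and $s_v$ the area of the spherical part of the boundary of the cell $v$. Set

$$W_e=\lceil Ta_e\rceil,\qquad\kappa(v)=\lceil LTs_v+L\deg(v)\rceil .$$

Let $X_i$ consist of the cells on which $\langle u_i,\cdot\rangle<0$. Assign to each edge the flux of the constant vector field $LTu_i$ through its facet. An edge of $\partial X_i$ then carries $LTa_e$ out of $X_i$. Every other edge carries at most $Ta_e\le W_e$. By the divergence theorem, the net outflow at $v$ is at most $LTs_v$ in absolute value.

Raising the flow on each edge of $\partial X_i$ to $LW_e$ changes it by less than $L$. The result is a certificate for $X_i$.

The boundaries $\partial X_i$ are disjoint, and each has weight at least $T$. So $W(\mathcal R)\ge tT$, while the budget satisfies $T\le k\le4dLT$. Hence $W(\mathcal R)/k\ge t/(4dL)$, which is exponential in $d$, and $\log k=O(d^2)$. Lemma 12 completes the proof. ∎

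## VI. Conclusions

We asked how many possible boundary edges one sampling set can serve under the network compatibility condition. For $L<3$, suitable graphs let this number exceed the sampling budget by a polynomial factor. For $L\ge3$ no graphs do. In that range, on bounded-degree graphs, a sampling set that must resolve every candidate partition needs almost as many nodes as there are candidate boundary edges.

Two quantitative questions remain open. For $L<3$ we have not determined the best exponent. For $L\ge3$ the worst-case overhead over the budget $k$ lies between $\exp(c\sqrt{\log k})$ and $k^{O((\log\log k)^{-1/3})}$.

## References

[1] A. Mara and A. Jung. Recovery conditions and sampling strategies for network Lasso. arXiv:1709.01402, 2017.

[2] D. Hallac, J. Leskovec and S. Boyd. Network Lasso: clustering and optimization in large graphs. *KDD*, 2015.

[3] A. Jung, N. Tran Quang and A. Mara. When is network Lasso accurate? arXiv:1704.02107, 2017.

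[4] A. Jung and M. Hulsebos. The network nullspace property for compressed sensing of big data over networks. arXiv:1705.04379, 2017.

[5] A. Guillory and J. Bilmes. Label selection on graphs. *NIPS*, 2009.

[6] J. John, S. Meierhans and M. Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.

[7] G. Dasarathy, R. Nowak and X. Zhu. S²: an efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.

[8] S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. *J. ACM* 67, 2020.

[9] E. Eiben, R. Sharma and M. Wahlström. Quasi-polynomial-sized vertex multicut-mimicking networks and kernelization for Vertex Multiway Cut. arXiv:2611.07880, 2026.

[10] Z. He, J. Li and M. Wahlström. Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. arXiv:2011.13485, 2020.

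[11] Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.* 21, 2012.

[12] J. Chuzhoy. On vertex sparsifiers with Steiner nodes. *STOC*, 2012.

[13] A. Abboud, R. Krauthgamer and O. Trabelsi. Friendly cut sparsifiers and faster Gomory–Hu trees. arXiv:2110.15891, 2021.

[14] A. Schrijver. *Combinatorial Optimization*, Theorem 11.2. Springer, 2003.

[15] A. Córdoba and R. Fefferman. A geometric proof of the strong maximal theorem. *Ann. of Math.* 102, 1975.

[16] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[17] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* 1, 2006.

[18] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.

[19] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.
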